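\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Online Planning with Budgeted Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real Time Dynamic Programming with $h$-step lookahead ($h$-RTDP) divides the regret bound of RTDP by $h$, but may query the model at exponentially many states to do so. We ask how much of this work is needed. Consider a planner that looks $h$ steps ahead and makes $B$ model queries per step, in an MDP with bounded branching. Let $\Gamma(j)$ be the sum of the $j$ largest errors of its optimistic initial value. For every sequence of errors in $[0,1]$, we prove that the minimax regret over $T$ steps is of order
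\[
\frac{\Gamma(T)}{h}+\frac{\Gamma(BT)}{B\log B},
\]
up to an additive term no larger than one error. A single variant of RTDP attains this rate without knowing the errors or $T$. Its computation is polynomial and independent of the number of states. Thus, the budget needed to draw the full benefit from depth $h$ is $h/\log h$ for errors bounded in the $1$-norm, $(h/\log h)^q$ in the $q$-norm, and exponential only in the maximum norm. We also recover the regret of $h$-RTDP with $h+1$ Bellman backups per step and no stored model, and prove that its guarantee under approximate state abstraction does require exponential work.
\end{abstract}

\section{Introduction}

Real Time Dynamic Programming (RTDP)~\cite{barto} plans in a Markov decision process (MDP) while acting in it. It starts from an optimistic value function, consults the model only at the current state, and has regret $\tilde O(SH^2)$ for $S$ states and horizon $H$~\cite{emgm}. Efroni, Ghavamzadeh and Mannor~\cite{egm} equipped it with an $h$-step lookahead. Their algorithm, $h$-RTDP, gains a factor of $h$ in two places. One is the constant regret caused by the errors of the initial value. The other is the linear regret caused by approximate updates or an approximate abstraction. The price is an exact solution of the $h$-step problem, which can involve $b^{h-1}$ states when each state has $b$ successors.

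Measured against work, this return is small: $B$ model queries per step buy a factor of about $\log B$. Is that the best possible, and is the answer the same for the two gains? Practical planners search selectively in the hope of doing better. However, we know of no matching regret bounds that say what a query is worth, or how its worth depends on the quality of the initial value.

In this paper, we determine the minimax regret jointly in the depth $h$, the budget $B$, and the whole sequence of errors of the initial value. Let $\Gamma(j)$ be the sum of the $j$ largest overestimates, let $\eta$ bound the underestimates, and let $\lambda=1+\lfloor\log_b B\rfloor$. The rate over $T$ steps is
\begin{equation}\label{eq:rate}
R:=\frac{\Gamma(T)}{h}+\frac{\Gamma(BT)}{B\lambda}+\frac{\eta T}{\min\{h,\lambda\}}.
\end{equation}
The first term is the cost of limited depth. The second is the cost of limited work: once every $\lambda$ steps, the planner loses the \emph{average} of the $BT$ largest errors. If the errors are all alike, the return on work is logarithmic and full-width lookahead is optimal. If they are summable, the return is $B\log B$. The third term vanishes for optimistic initial values.

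In Section~\ref{sec:rehearse}, we show that a few simulated RTDP trials can replace the exact lookahead of $h$-RTDP. In Section~\ref{sec:budget}, we build on this idea to obtain $(h,B)$-RTDP, which has regret $O(R)$ in every MDP, including stochastic MDPs with cycles. In Section~\ref{sec:lower}, we prove the matching lower bound. It also separates the two gains of~\cite{egm}: the first needs only linear work in $h$, while the second, under approximate abstraction, needs exponential work from every planner.

Beyond RTDP, the balance between search per move and solution cost is an old theme in real-time heuristic search~\cite{korf,bulitko}, where worst-case analyses count the moves of particular algorithms~\cite{koenig,sturtevant}. Optimistic tree search bounds the cost of a single decision through the number of near-optimal paths~\cite{munos,grill}, and adaptive lookahead lowers the cost of policy iteration~\cite{rosenberg}. Banerjee et al.~\cite{banerjee} bound the travel needed to find a goal in a tree through the number of wrong predictions, with no query budget. In other recent work, lookahead means seeing realized rewards or transitions in advance~\cite{merlis,pla}, which is a different resource.

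Several of our ingredients are familiar. These are simulation in a stored model~\cite{sutton}, growing a set of known states along the greedy policy~\cite{dean,hansen,bonet}, expanding the endpoints of trials~\cite{coulom,keller}, charging losses to exits from the known set~\cite{kearnssingh}, and playing a random iterate~\cite{cesa}. The main new device is a random countdown that is attached to states and takes the place of the fixed checkpoints of $h$-RTDP.

\section{Preliminaries}

{\bf Finite Horizon MDPs. } We work with a finite MDP $(\mathcal S,\mathcal A,r,p,H)$ with time-independent dynamics, $S$ states, and rewards $r(s,a)\in[0,1]$. A \emph{successor} of $s$ is a state $s'$ with $p(s'|s,a)>0$ for some $a$. Every state has at most $b$ successors, where the integer $b\ge2$ is known. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Bellman operator is
\[
\T V(s)=\max_a\big\{r(s,a)+p(\cdot|s,a)V\big\},
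\]
so that $V^*_t=\T V^*_{t+1}$ and $V^*_{H+1}=0$. All value tables vanish at time $H+1$. The \emph{greedy action} of a table $\bar V$ at $(t,s)$ attains $\T\bar V_{t+1}(s)$, with ties broken by a fixed rule.

{\bf Error Profiles. } An \emph{instance} is an MDP together with an initial value $V^0$. The overestimate at a state is
\[
e(s):=\max_{t\in[H]}\big(V^0_t(s)-V^*_t(s)\big)_+ .
\]
Note that a state is counted once, and not once per time step. A \emph{profile} is a sequence $\gamma_1\ge\gamma_2\ge\dots\ge0$, and $\Gamma(j):=\sum_{i\le j}\gamma_i$. An instance belongs to $\mathcal C(\gamma,\eta)$ if its $i$'th largest overestimate is at most $\gamma_i$ for all $i$, and $V^0\ge V^*-\eta$. Since $\Gamma(j)/j$ is non-increasing, $\Gamma(BT)\le B\,\Gamma(T)$.

{\bf $(h,B)$-Planners. } A planner observes its real states and rewards, may evaluate $V^0$, and may randomize. A \emph{query} at $s$ returns $r(s,\cdot)$ and $p(\cdot|s,\cdot)$. A state is \emph{visited} from the moment the agent stands in it at a time $t\le H$ of a real episode. Fix integers $h\in[H]$ and $B\ge1$, and let $\lambda:=1+\lfloor\log_bB\rfloor$. An \emph{$(h,B)$-planner} obeys two rules on every instance.
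\begin{itemize}
\item \emph{Depth.} Each query is at a state reachable in at most $h-1$ steps from a visited state.
\item \emph{Budget.} For all $\nu\ge1$, at most $B(\nu+\lambda)$ queries precede the $\nu$'th real action, counted across episodes.
\end{itemize}
The term $B\lambda$ is a one-time advance that pays for the first search. Memory and other computation are unrestricted, and we report them separately for our algorithms. RTDP is a $(1,1)$-planner, and $h$-RTDP is an $(h,2b^{h-1})$-planner.

{\bf Regret and Uniform-PAC. } Episode $k$ starts at an arbitrary state $s^k_1$. Let $\F_{k-1}$ contain this state and everything before it. Let $V^{\pi_k}_1(s^k_1)$ be the expected return of episode $k$ given $\F_{k-1}$, and set
\[
G_k:=V^*_1(s^k_1)-V^{\pi_k}_1(s^k_1),\qquad \Regret(K):=\sum_{k=1}^KG_k,\qquad T:=HK.
\]
For Uniform-PAC bounds~\cite{dann,egm}, $N^\Delta_\epsilon$ counts all episodes with $G_k\ge\Delta+\epsilon$, and $N_\epsilon:=N^0_\epsilon$. Throughout, $\delta\in(0,1)$, and $\tilde O$ hides logarithmic factors.

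\section{Trials of Real-Time Dynamic Programming}\label{sec:rtdp}

A \emph{backup} at $(t,s)$ sets $\bar V_t(s)\gets\min\{\bar V_t(s),\T\bar V_{t+1}(s)\}$. It lowers this entry by the \emph{residual}
\[
\beta_t(s):=\big(\bar V_t(s)-\T\bar V_{t+1}(s)\big)_+ .
\]
A \emph{trial} is a simulated run of RTDP: it makes a backup, takes the greedy action, samples a successor from the model, and repeats. A backup does not affect later steps of the same trial, which gives the following fact.
\begin{itemize}
\item[($\star$)] A trial follows the greedy policy of the table as it stood when the trial began. It lowers the sum of all entries by the sum of that table's residuals along its path.
\end{itemize}
We use two tools from~\cite{emgm}. The first is a stopped version of their Lemma~2.

\begin{lemma}[Return of a Greedy Run]\label{lem:run}
Follow the greedy policy of a fixed table $\bar V$ from $(t_0,s_{t_0})$ until a possibly randomized stopping time $\tau\le H+1$. Then
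\[
\bar V_{t_0}(s_{t_0})\le\E\Big[\sum_{t=t_0}^{\tau-1}\big(r(s_t,a_t)+\beta_t(s_t)\big)+\bar V_\tau(s_\tau)\Big].
\]
\end{lemma}
\begin{proof}
We have $\bar V_t(s_t)\le\beta_t(s_t)+r(s_t,a_t)+p(\cdot|s_t,a_t)\bar V_{t+1}$. Multiply by $\ind\{t<\tau\}$, take expectations, and sum over $t\ge t_0$.
\end{proof}

\begin{theorem}[Decreasing Bounded Processes {\cite[Theorem~3]{emgm}}]\label{thm:dbp}
Let $(X_k)_{k\ge0}$ be adapted to $(\F_k)$, non-increasing and non-negative, with $X_0$ deterministic. With probability at least $1-\delta$,
\[
\sum_{k\ge1}\big(X_{k-1}-\E[X_k\mid\F_{k-1}]\big)\le9X_0\ln(3/\delta).
\]
\end{theorem}

\section{RTDP with Rehearsals}\label{sec:rehearse}

We first stay in the setting of~\cite{egm}, where $h$ divides $H$, the initial value is $H-t+1$, and a state abstraction may be given. That is, there are maps $\phi_t$ from $\mathcal S$ to a set of $S_\phi$ classes, such that $|V^*_t(s)-V^*_t(s')|\le\epsilon_A$ whenever $\phi_t(s)=\phi_t(s')$. In this section the table has one entry per time and class, and $\bar V_t(s)$ denotes the entry of $\phi_t(s)$. The tabular case is $S_\phi=S$ and $\epsilon_A=0$. The high-probability regret bound of~\cite{egm} is
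\begin{equation}\label{eq:old}
\frac{9S_\phi H(H-h)}{h}\ln\frac3\delta+\frac{H\epsilon_A}{h}K .
\end{equation}

Algorithm~\ref{alg:r} rehearses each block of $h$ steps $h$ times, and then plays the policy of a random rehearsal. In expectation, the real run meets only a $1/h$ share of the residuals that the rehearsals remove.

\begin{algorithm}[h]
\caption{RTDP with Rehearsals (R-RTDP)}\label{alg:r}
\begin{algorithmic}
\STATE {\bf init:} $\bar V_t\equiv H-t+1$
\FOR{each episode and $t_0=1,h+1,\dots,H-h+1$}
\STATE Draw $I$ uniformly from $[h]$
\STATE Run $h$ successive trials of $h$ steps, each from the current $(t_0,s_{t_0})$
\STATE Let $\tilde V$ be the table as it stood just before the $I$'th trial
\STATE Act greedily w.r.t.\ $\tilde V$ for $h$ steps, without updates
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of R-RTDP]\label{thm:r}
With probability at least $1-\delta$, both claims hold:
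\begin{enumerate}
\item For all $K$, $\ \Regret(K)\le\frac{9S_\phi H^2}{h}\ln\frac3\delta+H\epsilon_AK$.
\item For all $\epsilon>0$, $\ N^{H\epsilon_A}_\epsilon\le\frac{9S_\phi H^2}{h\epsilon}\ln\frac3\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:r}. For $h<H$ and $\epsilon_A=0$, the bound is within a factor of two of~\eqref{eq:old}.

\begin{remark}[Complexity of R-RTDP]
R-RTDP evaluates $\T$ at $h+1$ states per step, averaged over a block. All are within $h-1$ steps of the current state, and no model is stored. A log of $h^2$ changes suffices to recover $\tilde V$. Unlike $h$-RTDP, it keeps values, and needs $\phi_t$, at every time step.
\end{remark}

\begin{remark}[The Two Gains Have Different Prices]\label{rem:macro}
Let $h'$ divide $h$. Run R-RTDP with blocks of length $h/h'$ on the MDP whose actions are $h'$-step policies, with rewards divided by $h'$. Theorem~\ref{thm:r} then gives regret $\frac{9S_\phi H^2}{h}\ln\frac3\delta+\frac{H\epsilon_A}{h'}K$ with $O(hb^{h'-1})$ backups per step. Only the second term is bought at exponential cost. Proposition~\ref{prop:extra} shows that this cost is unavoidable.
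\end{remark}

\section{RTDP with a Query Budget}\label{sec:budget}

We now return to tables indexed by states, allow any initial value, and attain~\eqref{eq:rate}. Let $B\ge4$, and set
\[
\rho=\lceil h/2\rceil,\qquad m=\lfloor B/4\rfloor,\qquad \ell=\min\{\rho,\,1+\lfloor\log_bm\rfloor\},\qquad n=m\ell .
\]
Algorithm~\ref{alg:b} stores the model on the set $\Q$ of queried states. A path of successors is \emph{known} if all its states, except possibly the last, lie in $\Q$. Let $d(s)$ be the length of a shortest known path from a visited state to $s$, or $\infty$ if there is none. A state is \emph{near} if $d(s)<\rho$, and \emph{far} otherwise. The labels $d$ only decrease, so a near state stays near.

\begin{algorithm}[h]
\caption{RTDP with Depth $h$ and Budget $B$ ($(h,B)$-RTDP)}\label{alg:b}
\begin{algorithmic}
\STATE {\bf init:} $\bar V=V^0$, $\ \Q=\emptyset$
\STATE In each episode, repeat the following \emph{phase} from the current $(t_0,s_{t_0})$:
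\STATE {\bf 1. Widen.} Query every state outside $\Q$ that is within $\ell-1$ steps of $s_{t_0}$
\STATE {\bf 2. Rehearse.} Draw $I$ uniformly from $[nH]$
\FOR{$n$ rounds}
\STATE Run $H$ successive trials from $(t_0,s_{t_0})$, each until it leaves $\Q$ or reaches time $H+1$
\STATE Pick one uniformly; if it ended by time $H$ at a state $y$ with $d(y)<h$, query $y$
\ENDFOR
\STATE Let $(\tilde V,\tilde\Q,\tilde d)$ be the snapshot of $(\bar V,\Q,d)$ just before the $I$'th trial of this phase
\STATE {\bf 3. Act.} Act greedily w.r.t.\ $\tilde V$, without value updates, until the episode ends, the countdown expires, or the agent leaves $\tilde\Q$
\end{algorithmic}
\end{algorithm}

{\bf The Countdown. } During Step~3, near and far refer to $\tilde d$. Suppose the agent enters a far state $x$ for the first time in the phase, at a time $t\le H$, coming from $y$. Then $x$ receives a counter
\[
c(x)=\begin{cases}\text{a fresh uniform draw from }\{0,\dots,\rho-1\},& y\text{ is near},\\ c(y)-1,& y\text{ is far}.\end{cases}
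\]
Counters do not change on later visits, and are erased after the phase. The countdown \emph{expires at $x$} if the agent enters $x$ and $c(x)=0$.

The reason for this rule is that a phase may lose the overestimate at the state where it ends. If that state could have been queried, the rehearsals pay for the loss. If it lies beyond the depth limit, they cannot. The countdown stops the agent in time, and spreads the stops so that each state is charged at most $1/\rho$ times in expectation \emph{over the entire interaction}. It resembles the shifting technique of~\cite{hochbaum}, but the layers are formed by the agent's own path, which may branch and revisit states.

The analysis rests on two lemmas; all proofs for this section are in Appendix~\ref{app:b}.

\begin{lemma}[Properties of the Countdown]\label{lem:count}
Condition on the history before Step~3 of a phase, and let $\tau$ be the time at which the phase ends.
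\begin{enumerate}
\item[(i)] If $\tau\le H$ and the countdown has not expired, then $\tilde d(s_\tau)<h$.
\item[(ii)] If $\tau\le H$, then $\tau-t_0\ge\ell$. If the countdown has expired, then $\tau-t_0\ge\rho$.
\item[(iii)] For every state $x$, $\ \Pr\{\text{the countdown expires at }x\}\le\frac1\rho\Pr\{x\text{ turns near during this phase}\}$.
\end{enumerate}
\end{lemma}

Let $Z:=\sum_{t,s}(V^0_t(s)-\bar V_t(s))$. For a threshold $u\ge0$, used only in the analysis, define the non-decreasing potential
\begin{equation}\label{eq:phi}
\Phi:=\frac{Z}{nH}+\frac1n\sum_{s\in\Q}e(s)+\frac1\rho\sum_{s\text{ near}}(e(s)-u)_+ .
\end{equation}
Let $\Phi_k$ be its value at the end of episode $k$, with $\Phi_0=0$.

\begin{lemma}[Optimality Gap and Expected Progress]\label{lem:gap}
If $V^0\ge V^*-\eta$, then for all $k$ and $u\ge0$,
\[
G_k\le\E[\Phi_k-\Phi_{k-1}\mid\F_{k-1}]+\frac{uH}{\rho}+\frac{2\eta H}{\ell}.
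\]
\end{lemma}

\begin{theorem}[Performance of $(h,B)$-RTDP]\label{thm:upper}
For $B\ge4$, Algorithm~\ref{alg:b} is an $(h,B)$-planner. On every instance in $\mathcal C(\gamma,\eta)$, with $R$ as in~\eqref{eq:rate}:
\begin{enumerate}
\item For each $K$, $\ \E[\Regret(K)]\le64R$, and $\Regret(K)\le576R\ln\frac3\delta$ with probability at least $1-\delta$.
\item If $\eta=0$, then with probability at least $1-\delta$, for all $\epsilon>0$,
\[
\epsilon N_\epsilon\le\sum_{k\ge1}G_k\le576\,\|e\|_1\Big(\frac1h+\frac1{B\lambda}\Big)\ln\frac3\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\eta=0$ and $u=\gamma_T$. At most $BT$ states are queried, and only their values change. Hence the first two terms of $\Phi_K$ total at most $2\Gamma(BT)/n$. The third is at most $(\Gamma(T)-uT)/\rho$. Summing Lemma~\ref{lem:gap} over the episodes gives expected regret at most $\Gamma(T)/\rho+2\Gamma(BT)/n$.
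\end{proof}

\begin{remark}[Complexity of $(h,B)$-RTDP]
An episode has at most $2H/\ell$ phases, each with $nH$ trials, so the algorithm makes $O(BH^2)$ backups per step. It needs only the labels $\min\{d,h\}$. Each decreases at most $h$ times, and a decrease is passed to at most $b$ successors, which costs $O(bh)$ amortized operations per query. Snapshots are kept as logs of changes. None of these costs depends on $S$.
\end{remark}

\begin{remark}[Comparison with $h$-RTDP]
For a general optimistic initial value, \cite[Remark~1]{egm} bounds the regret by the errors summed over the stored time steps, which is $\tilde O(\|e\|_1H/h)$ in terms of $e$. For fixed $b$, Theorem~\ref{thm:upper} gives $\tilde O(\|e\|_1/h)$ with $O(h/\log h)$ queries per step. Claim~1 remains informative when $\|e\|_1$ is huge, since only the $BT$ largest errors enter.
\end{remark}

\section{Lower Bounds for Budgeted Lookahead}\label{sec:lower}

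The results of this section use deterministic MDPs. They hold even if the planner knows $K$, the profile, and all transitions. The proofs are in Appendix~\ref{app:lower}.

\subsection{General Error Profiles}

\begin{theorem}[Lower Bound for Every Profile]\label{thm:lower}
Let $h<H$, $B\ge1$, $K\ge1$, and $\gamma_1,\eta\le1$. For every $(h,B)$-planner, there are an instance in $\mathcal C(\gamma,\eta)$ and a fixed sequence of initial states such that
\[
\E[\Regret(K)]\ge10^{-4}R-\gamma_1 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The agent repeatedly chooses between two trees, one of which hides a prize at a leaf, as in the lower bound of~\cite{kmn}. Paths of length $h$ defeat the depth limit and use $O(h)$ erroneous states per choice. Trees with $\Theta(B\lambda)$ leaves and depth $\Theta(\lambda)$ defeat the budget. The prizes follow the profile in decreasing order, so saving queries for later choices does not help.
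\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the return on work under any $q$-norm bound on the errors.

\begin{corollary}[Errors Bounded in Norm]\label{cor:norm}
Let $h<H$, $B\ge4$, $K\ge2\cdot10^4$, $q\in[1,\infty]$, and $0<E\le T^{1/q}$. Over optimistic instances with $\|e\|_q\le E$, the minimax expected regret of $(h,B)$-planners is, up to universal constant factors,
\[
E\,T^{1-1/q}\Big(\frac1h+\frac1{B^{1/q}\lambda}\Big).
\]
\end{corollary}

\subsection{Approximate Abstraction and Underestimates}

\begin{proposition}[When Work Helps Only Logarithmically]\label{prop:extra}
Fix $K$ and an $(h,B)$-planner with $h<H$. Let $\epsilon_A,\eta\le1$.
\begin{enumerate}
\item There is an MDP with an abstraction of error $\epsilon_A$ and $S_\phi\le H$, given to the planner, such that $\E[\Regret(K)]\ge\epsilon_AT/(80\min\{h,\lambda\})$.
\item Let $L=2+\lceil\log_b(12BT)\rceil$, and suppose $L\le H$. There is an instance whose initial value is exact at all but $L$ states, where it is too low by at most $\eta$, such that $\E[\Regret(K)]\ge\eta T/(8L)$.
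\end{enumerate}
\end{proposition}

By Claim~1, matching~\eqref{eq:old} for all $K$ up to a constant requires $B=b^{\Omega(h)}$ as $h$ grows. Claim~2 explains why we measure the two kinds of error differently. A few overestimates cause bounded regret, while logarithmically many underestimates can cause almost linear regret.

\section{Discussion and Conclusions}

\paragraph{Selective vs.~Full-Width Lookahead.}
To respect a budget $B$ on every instance, $h$-RTDP must use depth $O(\lambda)$, and Corollary~\ref{cor:norm} applies to it with that depth. Table~\ref{tab} compares the result with the optimum. When depth is not the bottleneck, selective search gains a factor of $B^{1/q}$. The same algorithm attains every row.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
Errors & Minimax (this work) & Full-width lookahead & Saturating budget\\\hline
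$\|e\|_1\le E$ & $\frac1h+\frac1{B\log B}$ & $\Omega\big(\frac1h+\frac1{\log B}\big)$ & $h/\log h$\\\hline
$\|e\|_q\le E$ & $\frac1h+\frac1{B^{1/q}\log B}$ & $\Omega\big(\frac1h+\frac1{\log B}\big)$ & $(h/\log h)^q$\\\hline
$\|e\|_\infty\le E$ & $\frac1h+\frac1{\log B}$ & $\Omega\big(\frac1h+\frac1{\log B}\big)$ & $2^{\Theta(h)}$\\\hline
\end{tabular}
\caption{Order of the worst-case regret divided by $ET^{1-1/q}$, for fixed $b$ and $q$, under the conditions of Corollary~\ref{cor:norm}. The last column is the budget at which the two minimax terms balance.}\label{tab}
\end{table}

\paragraph{Conclusions.}
Depth and work enter the minimax regret through separate terms, and the value of work is set by how fast the sorted errors of the initial value decay. Three limits of this result deserve mention. First, the lower bound assumes that no error exceeds the range of one reward. Theorem~\ref{thm:upper} never uses that range, so by rescaling the bounds match for all profiles if rewards are unrestricted. With rewards in $[0,1]$ and much larger errors, we do not claim that $R$ is tight. Second, the matched resource is model queries. Algorithm~\ref{alg:b} stores their answers, spends $O(H^2)$ backups per unit of budget, and may query near any visited state. We do not know whether the rate is attainable with $O(B)$ backups per step and only a value table. Third, a query returns exact transition probabilities. The corresponding rate for a simulator that returns samples remains open.

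\section{Broader Impact}

This work is theoretical. It may help practitioners decide whether to spend computation on deeper search, more search, or a better value function. The bounds are worst-case, and their constants are not optimized.

\appendix

\section{RTDP with Rehearsals}\label{app:r}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
The entries of the table are non-increasing and stay non-negative. As in~\cite{egm}, they also satisfy
\begin{equation}\label{eq:opt}
\bar V_t(s)\ge V^*_t(s)-(H-t+1)\epsilon_A\qquad\text{for all }t,s.
\end{equation}
This holds initially. A backup at a state $s'$ in the class of $s$ preserves it, because
\[
\T\bar V_{t+1}(s')\ge V^*_t(s')-(H-t)\epsilon_A\ge V^*_t(s)-(H-t+1)\epsilon_A .
\]

Let $\bar V^k$ be the table after episode $k$, and let $\Sigma^k_t$ be the sum of its $S_\phi$ entries at time $t$. Define
\[
X_k:=\frac1h\sum_{t=1}^H\Sigma^k_t+\sum_{i=1}^{H/h-1}\Sigma^k_{ih+1},
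\qquad\text{so that}\qquad
X_0=S_\phi\frac{H(H+1)+H(H-h)}{2h}\le\frac{S_\phi H^2}{h}.
\]
Fix $k$, write $D_t:=\Sigma^{k-1}_t-\Sigma^k_t\ge0$, and condition on $\F_{k-1}$. Consider the block that starts at $t_0$. Within the episode, the entries at the times of a block are changed only by that block's trials. Hence $\bar V^k_{t_0}\le\tilde V_{t_0}$ and $\tilde V_{t_0+h}=\bar V^{k-1}_{t_0+h}$.

The index $I$ is independent of the trials. By ($\star$), the expected sum of residuals along the real run is therefore $1/h$ times the expected total decrease caused by the $h$ trials. Lemma~\ref{lem:run} gives
\[
\E\big[\bar V^k_{t_0}(s_{t_0})\big]\le\E\Big[\sum_{t=t_0}^{t_0+h-1}\Big(r(s_t,a_t)+\frac{D_t}{h}\Big)+\bar V^{k-1}_{t_0+h}(s_{t_0+h})\Big].
\]
The last term is zero in the final block, and is at most $\bar V^k_{t_0+h}(s_{t_0+h})+D_{t_0+h}$ in the others. Summing over the blocks and using~\eqref{eq:opt} at $t=1$, we obtain
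\[
G_k\le H\epsilon_A+X_{k-1}-\E[X_k\mid\F_{k-1}].
\]
The expected decrease is non-negative, so it bounds $(G_k-H\epsilon_A)_+$. By Theorem~\ref{thm:dbp}, with probability at least $1-\delta$ we have $\sum_k(G_k-H\epsilon_A)_+\le9X_0\ln(3/\delta)$. Both claims follow.
\end{proof}

\section{RTDP with a Query Budget}\label{app:b}

Fix a phase and the history before its Step~3. The \emph{complete path} $\omega=(s_{t_0},\dots,s_\sigma)$ follows the greedy policy of $\tilde V$, ignores the countdown, and stops at the first time $\sigma$ with $s_\sigma\notin\tilde\Q$ or $\sigma=H+1$. We realize the real trajectory as the prefix of $\omega$ that ends at time $\tau\le\sigma$. By ($\star$), $\omega$ has the law of a trial started from the snapshot.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Unless stated otherwise, near and far refer to $\tilde d$. Consider a far state $x$ that occurs on $\omega$ by time $H$. Its \emph{parent} is the state just before its first occurrence. Call $x$ an \emph{entry} if its parent is near. A parent first occurs earlier than its child, and $s_{t_0}$ is near. Hence, following parents from $x$ leads to a first entry $z(x)$ after some number $j(x)\ge0$ of steps. These objects depend only on $\omega$.

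All parents lie in $\tilde\Q$, so the parent chain from $z(x)$ to $x$ is a known path of length $j(x)$. The parent of $z(x)$ is near, so $\tilde d(z(x))\le\rho$. Therefore,
\begin{equation}\label{eq:depth}
\tilde d(x)\le\rho+j(x).
\end{equation}
We may draw in advance a uniform variable $U_z\in\{0,\dots,\rho-1\}$ for each state $z$, independently of each other and of $\omega$, and use it as the fresh draw at $z$. If the agent reaches $x$, then
\begin{equation}\label{eq:counter}
c(x)=U_{z(x)}-j(x).
\end{equation}
This counter is non-negative, since the phase ends at the first zero.

\emph{(i)} If $s_\tau$ is near, then $\tilde d(s_\tau)<\rho\le h$. Otherwise $c(s_\tau)\ge1$, so $j(s_\tau)\le\rho-2$ by~\eqref{eq:counter}. Then~\eqref{eq:depth} gives $\tilde d(s_\tau)\le2\rho-2<h$.

\emph{(ii)} The real trajectory is a known path from a visited state, so $\tilde d(s_t)\le t-t_0$. Reaching a far state thus takes at least $\rho\ge\ell$ steps. By Step~1, leaving $\tilde\Q$ takes at least $\ell$ steps.

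\emph{(iii)} Condition also on $\omega$. The countdown cannot expire at $x$ unless $x$ is far, occurs on $\omega$ by time $H$, and has $j(x)\le\rho-1$. Assume this, and let $z=z(x)$. Let $A$ be the event that the agent reaches the first occurrence of $z$ on $\omega$. This event depends only on the draws at entries that occur before $z$, so it is independent of $U_z$. By~\eqref{eq:counter},
\[
\Pr\{\text{expiry at }x\mid\omega\}\le\Pr\{A,\ U_z=j(x)\mid\omega\}=\frac1\rho\Pr\{A\mid\omega\}.
\]
On $A$, the state $z$ is visited, and the parent chain is a known path from $z$ to $x$ of length less than $\rho$. Hence $d(x)<\rho$ at the end of the phase, \emph{whether or not the agent reaches $x$}. At the start of the phase, $d(x)\ge\tilde d(x)\ge\rho$. Thus $x$ turns near on $A$, and averaging over $\omega$ proves the claim.
\end{proof}

By Claim~(ii), an episode has at most $\lceil H/\ell\rceil\le2H/\ell$ phases and at most $H/\rho$ expiries.

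\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The operator $\T$ is monotone and commutes with adding a constant. Backups therefore preserve
\begin{equation}\label{eq:sandwich}
V^*_t(s)-\eta\le\bar V_t(s)\le V^0_t(s)\le V^*_t(s)+e(s).
\end{equation}
Fix a phase and condition on the history at its start. Define its loss as
\[
\mathrm{Loss}:=V^*_{t_0}(s_{t_0})-\sum_{t=t_0}^{\tau-1}r(s_t,a_t)-V^*_\tau(s_\tau).
\]
Let $\tilde\beta$ denote the residuals of $\tilde V$. Lemma~\ref{lem:run} and~\eqref{eq:sandwich} give
\[
\E[\mathrm{Loss}]\le\eta+\E\Big[\sum_{t=t_0}^{\tau-1}\tilde\beta_t(s_t)+e(s_\tau)\ind\{\tau\le H\}\Big].
\]
If $\tau\le H$ without an expiry, then $\tau=\sigma$, and $\tilde d(s_\sigma)<h$ by Lemma~\ref{lem:count}(i). Since residuals are non-negative,
\begin{equation}\label{eq:three}
\E[\mathrm{Loss}]\le\eta
+\underbrace{\E\Big[\sum_{t=t_0}^{\sigma-1}\tilde\beta_t(s_t)\Big]}_{(a)}
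+\underbrace{\E\big[e(s_\sigma)\ind\{\sigma\le H,\ \tilde d(s_\sigma)<h\}\big]}_{(b)}
+\underbrace{\E\big[e(s_\tau)\ind\{\text{expiry}\}\big]}_{(c)}.
\end{equation}

The quantities in (a) and (b) depend only on the snapshot and on $\omega$. The index $I$ is uniform and independent of the rehearsals. Given $I=i$, the pair formed by the snapshot and $\omega$ has the same law as the pair formed by the $i$'th snapshot and the $i$'th trial. Each of (a) and (b) is therefore the average, over the $nH$ trials, of the corresponding expectation for that trial.

{\bf (a)} By ($\star$), the residuals met by all the trials sum to the increase of $Z$. So (a) equals the expected increase of the first term of~\eqref{eq:phi}.

{\bf (b)} Within a round, $\Q$ and $d$ are fixed. Give a trial the score $e(y)$ if it ends by time $H$ at a state $y$ with $d(y)<h$, and the score zero otherwise. Such a state $y$ is outside $\Q$. Given the trials of the round, its query raises $\sum_{s\in\Q}e(s)$ in expectation by their average score. Averaging over the $n$ rounds, (b) is at most the expected increase of the second term of~\eqref{eq:phi}.

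{\bf (c)} We have $e\le u+(e-u)_+$. By Lemma~\ref{lem:count}(iii),
\[
(c)\le u\Pr\{\text{expiry}\}+\frac1\rho\sum_x(e(x)-u)_+\Pr\{x\text{ turns near during the phase}\}.
\]
The last term is the expected increase of the third term of~\eqref{eq:phi}.

Thus $\E[\mathrm{Loss}]$ is at most $\eta+u\Pr\{\text{expiry}\}$ plus the expected increase of $\Phi$ in the phase. The losses of the phases of an episode sum to $V^*_1(s^k_1)$ minus its return. The tower rule, together with the bounds on the numbers of phases and expiries, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf Depth and budget.} Step~1 obeys the depth rule because $\ell\le h$. Step~2 obeys it because of the test $d(y)<h$. Step~1 makes at most $\ell b^{\ell-1}\le\ell m=n$ queries, and Step~2 at most $n$. At most $1+2\nu/\ell$ phases begin before the $\nu$'th real action. They make at most $2m\ell+4m\nu\le B(\nu+\lambda)$ queries, as $\ell\le\lambda$.

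{\bf Claim 1.} The first $K$ episodes have at most $2T/\ell$ phases, so $|\Q|\le4mT\le BT$ at their end. Only states in $\Q$ are backed up, so~\eqref{eq:sandwich} gives $Z\le H\sum_{s\in\Q}(e(s)+\eta)$. Choose $u=\gamma_T$. Then
\[
\sum_s(e(s)-u)_+\le\sum_i(\gamma_i-u)_+=\Gamma(T)-uT,
\]
and therefore, with certainty,
\[
\Phi_K\le\bar\Phi:=\frac{2\Gamma(BT)}{n}+\frac{4\eta T}{\ell}+\frac{\Gamma(T)-uT}{\rho}.
\]
Summing Lemma~\ref{lem:gap} yields
\begin{equation}\label{eq:final}
\E[\Regret(K)]\le\bar\Phi+\frac{uT}{\rho}+\frac{2\eta T}{\ell}=\frac{\Gamma(T)}{\rho}+\frac{2\Gamma(BT)}{m\ell}+\frac{6\eta T}{\ell}.
\end{equation}
Since $m\ge B/8\ge B/b^3$, we have $1+\lfloor\log_bm\rfloor\ge\max\{1,\lambda-3\}\ge\lambda/4$. Hence $1/\ell\le2/h+4/\lambda$. Using $\Gamma(BT)\le B\,\Gamma(T)$, the right side of~\eqref{eq:final} is at most
\[
\frac{34\,\Gamma(T)}{h}+\frac{64\,\Gamma(BT)}{B\lambda}+\frac{36\,\eta T}{\min\{h,\lambda\}}\le64R.
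\]
For the high-probability bound, apply Theorem~\ref{thm:dbp} to $X_k=\bar\Phi-\Phi_{\min\{k,K\}}$. Together with Lemma~\ref{lem:gap}, it bounds $\Regret(K)$ by $9\ln(3/\delta)$ times the right side of~\eqref{eq:final}.

{\bf Claim 2.} Take $u=\eta=0$. For every $k$,
\[
\Phi_k\le\|e\|_1\Big(\frac2n+\frac1\rho\Big)\le C:=64\|e\|_1\Big(\frac1h+\frac1{B\lambda}\Big).
\]
Apply Theorem~\ref{thm:dbp} to $X_k=C-\Phi_k$, and use Lemma~\ref{lem:gap}. Finally, $\epsilon N_\epsilon\le\sum_kG_k$ because every $G_k$ is non-negative.
\end{proof}

\section{Lower Bounds for Budgeted Lookahead}\label{app:lower}

{\bf Gadgets. } Let $w\ge1$ and $L\ge2$ be integers with $b^{L-2}\ge w$. A \emph{gadget} has a root with two successors. Each is the top of a tree with $w$ leaves, whose $i$'th level above the leaves has $\lceil w/b^i\rceil$ states, for $0\le i\le L-2$. Every inner state has between $1$ and $b$ children, and actions choose among them. All leaves lead to one common next state, so every passage through the gadget takes $L$ steps. One \emph{hidden leaf}, uniform among the $2w$ leaves, pays the gadget's \emph{prize}. All other rewards are zero.

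{\bf Chains. } Suppose $L\le H$. Each episode has its own chain of $\lfloor H/L\rfloor$ gadgets, followed by an absorbing state with zero reward. The hidden leaves are independent. Number the gadgets $1,\dots,J$ in order of play, and let their prizes be $v_1\ge\dots\ge v_J$ in $[0,1]$. Since $\lfloor H/L\rfloor\ge H/(2L)$, we have $J\ge T/(2L)$, and the decision at root $j$ is among the first $2L(j-1)+1$ real actions. Let $P_j$ be the probability that this decision enters the tree without the hidden leaf. Averaging over the hidden leaves,
\begin{equation}\label{eq:lossgadget}
\E[\Regret(K)]\ge\sum_{j=1}^Jv_jP_j ,
\end{equation}
and some fixed choice of hidden leaves has at least this expected regret.

{\bf Initial values. } Let $V^+_t(s)$ be the optimal value when every leaf pays the prize of its gadget. Define $V^-_t(s)$ in the same way, except that the passage in progress at $s$ pays nothing. Neither function depends on the hidden leaves. In gadget $j$ we have $0\le V^+-V^-\le v_j$, and both vanish at the absorbing state. All passages have equal length. Hence, at every time $t$, we have $V^*=V^+$ on the path from a root to its hidden leaf, and $V^*=V^-$ elsewhere.

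\begin{lemma}[Finding the Hidden Leaf]\label{lem:needle}
Suppose the planner's initial information does not depend on the hidden leaves. Consider a decision at the root of a gadget. Let $M$ be the number of distinct leaves of this gadget queried or visited before the decision. The decision enters the wrong tree with probability at least $\frac12-\E[M]/w$.
\end{lemma}
\begin{proof}
Fix the planner's randomness and the other gadgets. Run the planner up to the decision with all rewards of this gadget set to zero. Let $y_1,\dots,y_a$ be the distinct leaves it inspects, in order. If the hidden leaf is none of these, the real run is the same up to the decision. So the decision is right with probability at most $\frac12+\frac{a}{2w}$. Moreover, $M\ge i$ if the hidden leaf is $y_i$, and $M=a$ if it is none of them. Thus $\E[M]\ge a/2$. Average over what was fixed.
\end{proof}

We use two kinds of chains. In each, $W$ bounds the number of non-root states in a gadget.

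{\bf Thin chains. } Take $w=1$, $L=h+1\le H$, and $W=2h$. Then $J\ge T/(4h)$. Before decision $j$, the leaves of gadget $j$ are at distance at least $h$ from every visited state. By the depth rule $M=0$, so $P_j\ge\frac12$, and
\begin{equation}\label{eq:thin}
\E[\Regret(K)]\ge\tfrac12\textstyle\sum_jv_j .
\end{equation}

{\bf Wide chains. } These require $10\lambda\le H$. Take $w=128B\lambda$, $L=10\lambda$, and $W=6w$. Then $J\ge T/(20\lambda)$. The gadget exists because $L-2\ge2\lambda+6$, and so
\[
b^{L-2}\ge2^7\cdot b^\lambda\cdot2^{\lambda-1}\ge w.
\]
It has at most $2(2w+L)\le W$ non-root states.

Let $M_j$ be the count of Lemma~\ref{lem:needle} for decision $j$. No leaf of gadget $j$ is visited before that decision, so the budget rule gives
\[
\sum_{i\le j}M_i\le B\big(2L(j-1)+1+\lambda\big)\le2BLj\le\frac{wj}{4}.
\]
By Lemma~\ref{lem:needle}, $\sum_{i\le j}P_i\ge j/4$ for every $j$. Setting $v_{J+1}=0$ and summing~\eqref{eq:lossgadget} by parts,
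\begin{equation}\label{eq:wide}
\E[\Regret(K)]\ge\sum_{j=1}^J(v_j-v_{j+1})\sum_{i\le j}P_i\ge\frac14\sum_{j=1}^Jv_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Overestimates.} Take $V^0=V^+$ and $v_j=\gamma_{jW}$. The initial value is optimistic. Gadget $j$ has at most $W$ erroneous states, each with error at most $v_j$. Hence the $i$'th largest error is at most $\gamma_{\lceil i/W\rceil W}\le\gamma_i$, and the instance is in $\mathcal C(\gamma,\eta)$. By monotonicity of the profile,
\[
\sum_{j=1}^Jv_j\ge\frac1W\sum_{i=W+1}^{(J+1)W}\gamma_i\ge\frac{\Gamma(JW)}{W}-\gamma_1 .
\]
For thin chains, $JW\ge T/2$, so $\Gamma(JW)\ge\Gamma(T)/2$. Then~\eqref{eq:thin} gives expected regret at least $\Gamma(T)/(8h)-\gamma_1$. For wide chains, $JW\ge BT$, and~\eqref{eq:wide} gives at least $\Gamma(BT)/(3072B\lambda)-\gamma_1$. If wide chains do not fit, then $h<10\lambda$, and thin chains already give this bound, because
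\[
\frac{\Gamma(T)}{8h}\ge\frac{\Gamma(BT)}{80B\lambda}.
\]

{\bf Underestimates.} Take $V^0=V^-$ and $v_j=\eta$. This instance is also in $\mathcal C(\gamma,\eta)$. Thin chains give expected regret at least $\eta T/(8h)$. The bound $\eta T/(80\lambda)$ follows from wide chains if they fit, and from thin chains otherwise. So some instance has
\begin{equation}\label{eq:under}
\E[\Regret(K)]\ge\frac{\eta T}{80\min\{h,\lambda\}}.
\end{equation}

The largest of the three terms of $R$ is at least $R/3$, and $3\cdot3072<10^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Let $\gamma$ list the errors of the instance in decreasing order. H\"older's inequality gives $\Gamma(j)\le Ej^{1-1/q}$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, let $j\in\{T,BT\}$. Take the profile whose first $j$ entries equal $Ej^{-1/q}\le1$ and whose other entries vanish. In both cases $R\ge\gamma_1T/h\ge\gamma_1K$, so Theorem~\ref{thm:lower} gives expected regret at least $10^{-4}R/2$. For $j=T$, we have $R\ge ET^{1-1/q}/h$. For $j=BT$, we have $R\ge ET^{1-1/q}/(B^{1/q}\lambda)$.
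\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
{\bf Claim 1.} Use the chains behind~\eqref{eq:under} with all prizes equal to $\epsilon_A$, and let $\phi_t(s)=V^-_t(s)$. This map takes at most $H$ values and does not depend on the hidden leaves. Its error is at most $\epsilon_A$, since $0\le V^*-V^-\le\epsilon_A$. The proof of~\eqref{eq:under} applies unchanged.

{\bf Claim 2.} Use a single gadget with $w=12BT$, the stated $L$, and prize $\eta$. Its leaves lead back to its root, where every episode starts. Let $V^0=V^-$, which is wrong only on the $L$ states from the root to the hidden leaf. Since $\lambda\le L\le T$, at most $B(T+\lambda)+T\le3BT$ leaves are queried or visited before any decision in the first $K$ episodes. By Lemma~\ref{lem:needle}, each complete passage misses the prize with probability at least $1/4$. There are at least $T/(2L)$ complete passages.
\end{proof}

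\end{document}
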